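\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheoremstyle{upright}{0.45\baselineskip}{0.45\baselineskip}
  {\normalfont}{}{\itshape}{:}{0.5em}{}
\theoremstyle{upright}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\hspace*{1em}\textit{Proof: }}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\fJ}{\mathfrak J}

\title{\bfseries Worst-Case Cost Is NP-Hard in Linear-Quadratic Control under Two Drift Budgets}
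\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon LQR in which the means and covariances of independent disturbances drift subject to two Gelbrich budgets. Fiechtner and Blanchet showed that minimizing worst-case ex-ante regret over affine policies is a semidefinite program (SDP), and observed that the corresponding relaxation for worst-case cost need not be exact. We prove that minimizing worst-case cost to within an additive unit is weakly NP-hard, over affine as well as over all causal policies. This holds with convex costs, a scalar control, and unit budget weights, both for every fixed horizon of at least three and for fixed system dimensions with a growing horizon. Evaluating the worst-case regret of a noncentered affine policy is also weakly NP-hard. For convex costs, we further show that the relaxation overestimates the worst-case cost of an affine policy by a factor of at most $9/8$, and that this constant is sharp.
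\end{abstract}

\section{Introduction}

A controller that does not know its disturbance law can guard against the worst expected cost or against the worst regret. The first criterion is distributionally robust optimization (DRO). The second, distributionally robust regret optimization (DRRO), subtracts the cost of a controller that knows the law. The additional optimization usually makes regret the harder criterion. Minimax regret is NP-hard for linear programs with interval costs \cite{averbakh} and for max-affine losses over Wasserstein balls \cite{static}, although the worst-case cost versions are tractable. In linear-quadratic models, DRO is tractable for zero-mean noise in stagewise Wasserstein balls around Gaussian laws \cite{taskesen}. When a single unknown law is shared by all stages, affine DRO and affine DRRO are both SDPs \cite{common,journal}.

Fiechtner and Blanchet \cite{drift} found a model in which the usual ordering appears to reverse. Their stage laws drift, subject to one budget on the kinetic energy of the moment path and another on its distance from the reference moments. They obtain an exact SDP for affine DRRO, and they recover worst-case laws for centered policies. Their argument relies on the regret being a homogeneous quadratic in the mean deviations. They point out that this fails for DRO and for noncentered policies, where the relaxation can have a gap \cite[Rem.~1, Sec.~4]{drift}. They leave open how large the gap is and whether another method avoids it.

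There is reason to expect such a method. If the means are fixed, nature solves a convex problem. If the covariances are fixed, nature maximizes a quadratic over two ellipsoids. The standard relaxation of that problem has a gap too, but Bienstock \cite{bienstock}, building on Barvinok \cite{barvinok}, solves it in polynomial time. Moreover, means and covariances interact only through two numbers, their shares of the two budgets.

Here we show that this interaction is enough to make the problem NP-hard. Theorem~\ref{thm:hard} proves that it is NP-hard to compute the DRO value within one unit, and also to compute the first action of a policy that is optimal within one unit. The result holds for convex costs, a scalar control, and unit budget weights. It holds for each fixed horizon $T\ge3$ when the dimensions grow, and for fixed dimensions when the horizon grows. Theorem~\ref{thm:regret} shows that the restriction to centered policies in \cite{drift} is necessary in the same sense. The reductions use numbers with polynomially many bits, so the hardness is weak and does not exclude approximation schemes with small relative error. Theorem~\ref{thm:gap} determines the worst relative error of the relaxation itself: for convex costs the factor is exactly $9/8$.

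Our starting point is an idea of Pardalos and Vavasis \cite{pardalos} and Matsui \cite{matsui}: a planar projection of a polytope can touch a parabola at exponentially many points. Their arguments use arbitrary linear constraints, whereas the drift model offers only two prescribed ones. The main new step is to show that near-maximizing covariance paths can reproduce such a polytope, even with three stages, while the means trace the parabola. The closest hardness result for DRO that we know of concerns intersections of transport balls around discrete laws and needs a growing number of balls \cite{rychener}. General bounds on the gap of quadratic relaxations are given in \cite{nrt,nesterov}. The number $9/8$ is the familiar gap of the max-cut relaxation on a triangle \cite{delorme}, and our proof reduces the drift problem to three signs.

\emph{Notation.} We follow \cite{drift}. The symmetric $k\times k$ matrices form $\mathbb S^k$, with semidefinite order $\succeq$, inner product $\langle A,B\rangle=\tr(A^\top B)$, and Frobenius norm $\|\cdot\|_F$. Vectors carry the Euclidean norm. The operator $\col$ stacks vertically, $\diag$ forms a block-diagonal matrix, and $y_+=\max\{y,0\}$.

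\section{Problem Formulation}

\subsection{Dynamics and Objectives}

For a known $x_0$ and $x_t\in\R^n$, $u_t\in\R^m$, $w_t\in\R^d$, let
\begin{equation}\label{eq:lq}
x_{t+1}=A_tx_t+B_tu_t+\Xi_tw_t,\qquad
L=\sum_{t=0}^{T-1}\begin{pmatrix}x_t\\u_t\end{pmatrix}^{\!\top}
\begin{pmatrix}Q_t&D_t\\D_t^\top&R_t\end{pmatrix}
\begin{pmatrix}x_t\\u_t\end{pmatrix}+x_T^\top Q_Tx_T,
\end{equation}
where each $\Xi_t$ has full column rank. We call the costs \emph{convex} if all stage matrices and $Q_T$ are positive semidefinite and $R_t\succ0$. The Riccati assumption of \cite{drift} then holds.

The class $\Pi_{\mathrm c}$ consists of the square-integrable policies $u_t=\pi_t(w_0,\ldots,w_{t-1})$. Its subclass $\Pi^w_{\mathrm{aff}}$ consists of those of the form $u_t=g_t+\sum_{s<t}F_{ts}w_s$. In either class, $u_0$ is deterministic. With $J(\pi;\mathbb P)=\E^\pi_{\mathbb P}[L]$, the worst-case cost and worst-case regret are
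\[
\fJ(\pi)=\sup_{\mathbb P\in\mathcal P_{\mathrm{drift}}}J(\pi;\mathbb P),\qquad
\mathfrak R(\pi)=\sup_{\mathbb P\in\mathcal P_{\mathrm{drift}}}
\Bigl[J(\pi;\mathbb P)-\inf_{\tilde\pi\in\Pi_{\mathrm c}}J(\tilde\pi;\mathbb P)\Bigr].
\]
DRO minimizes $\fJ$ and DRRO minimizes $\mathfrak R$.

\subsection{Drift Budgets}

The Bures and Gelbrich distances are the metrics given by
\[
\mathsf B^2(S,S')=\tr\bigl(S+S'-2(S^{1/2}S'S^{1/2})^{1/2}\bigr),\qquad
\mathsf G^2\bigl((\mu,S),(\mu',S')\bigr)=\|\mu-\mu'\|^2+\mathsf B^2(S,S').
\]
For matrices $X,Y$ of equal size, we use the Procrustes formula \cite{bhatia}
\begin{equation}\label{eq:procrustes}
\mathsf B(XX^\top,YY^\top)=\min_{O\text{ orthogonal}}\|XO-Y\|_F.
\end{equation}
Fix reference moments $(\mu_{-1},\Sigma_{-1})=(\hat\mu,\hat\Sigma)$ with $\hat\Sigma\succ0$, weights $a_t,b_t>0$ and $\eta\ge0$, and radii $\delta_\cE,\delta_\cL>0$. The set $\cW_{\mathrm{drift}}$ consists of the moment paths $(\mu_t,\Sigma_t)_{0\le t<T}$ with $\cE\le\delta_\cE^2$ and $\cL\le\delta_\cL^2$, where
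\begin{align*}
\cE&=\sum_ta_t\,\mathsf G^2\bigl((\mu_t,\Sigma_t),(\mu_{t-1},\Sigma_{t-1})\bigr),\\
\cL&=\sum_tb_t\,\mathsf G^2\bigl((\mu_t,\Sigma_t),(\hat\mu,\hat\Sigma)\bigr)
+\eta\sum_t\mathsf G^2\Bigl(\sum_{s=0}^t(\mu_s,\Sigma_s),\,(t+1)(\hat\mu,\hat\Sigma)\Bigr).
\end{align*}
The set $\mathcal P_{\mathrm{drift}}$ contains all laws of $\mathbf w=(w_0,\ldots,w_{T-1})$ with independent stages and moment path in $\cW_{\mathrm{drift}}$. By independence, the moment path determines the expectation of every quadratic polynomial in $\mathbf w$. By \emph{unit weights} we mean $a_t=b_t=1$ and $\eta=0$.

\subsection{Computational Model}

Instances have rational data written in binary. Given integers $\alpha_1,\ldots,\alpha_N$, put $p_i=4^{i+1}$ and
\begin{equation}\label{eq:S}
\cS=\Bigl\{\sum_ip_i\chi_i:\ \chi\in\{0,1\}^N,\ \sum_i\alpha_i\chi_i=0\Bigr\},
\qquad \tau^\star=\max\cS.
\end{equation}
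Then $0\in\cS$, and all elements of $\cS$ are nonnegative multiples of $16$. Deciding whether $\tau^\star>0$ is NP-hard, since it is \textsc{Subset Sum} \cite{garey} when $\alpha_1,\ldots,\alpha_{N-1}$ and the target $-\alpha_N$ are positive.

Let $\sigma$ be the bit length of $\alpha$. We write $O^*(y)$ for a scalar or matrix of norm at most $2^{\mathrm{poly}(\sigma)}y$. The polynomial may depend on parameters already fixed, but not on those still to be chosen. A \emph{sufficiently} large or small parameter is $2^{\pm\mathrm{poly}(\sigma)}$ for a suitable polynomial. We make only a bounded number of such choices, so all parameters have polynomial bit length.

\section{Hardness of Worst-Case Cost}

\subsection{Contact with a Parabola}

We first describe $\cS$ by conditions on the lengths of vectors. The polytope in the proof is a recursive variant of those in \cite{pardalos,matsui}.

\begin{lemma}[Unit-Vector System]\label{lem:vectors}
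In polynomial time one can compute a rational matrix $V=\col(I_{r_0},V')\in\R^{k_0\times r_0}$, with $k_0>r_0$, and rational linear functionals $\ell_0,h_0$ on $\mathbb S^{r_0}$ such that:
\begin{itemize}
\item[(i)] For each $\tau\in\cS$ there is $G\succeq0$ such that $VGV^\top$ has unit diagonal, $\ell_0(G)=\tau$, and $h_0(G)=\tau^2$.
\item[(ii)] If $G\succeq0$, the diagonal entries of $VGV^\top$ are within $\epsilon\le1$ of one, and $h_0(G)-\ell_0(G)^2\le\epsilon$, then $\dist(\ell_0(G),\cS)=O^*(\epsilon)$.
\end{itemize}
\end{lemma}

\begin{pf}
Let $\bar p=4p_N^2+\sum_i|\alpha_i|$. For each index $1\le i\le N$ take six variables
\[
\chi_i\in[0,1],\qquad y_i,y_i'\in[0,\bar p],\qquad s_i,q_i,\gamma_i\in[-\bar p,\bar p].
\]
With $s_0=q_0=\gamma_0=0$, let $\mathcal X$ be the polytope defined by $\gamma_N=0$ and
\begin{equation}\label{eq:polytope}
\begin{aligned}
s_i&=s_{i-1}+p_i\chi_i,& y_i-y_i'&=s_{i-1}-(1-\chi_i)p_i/3,\\
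q_i&=q_{i-1}+p_i^2\chi_i+2p_iy_i,\qquad& \gamma_i&=\gamma_{i-1}+\alpha_i\chi_i.
\end{aligned}
\end{equation}
Since $0\le s_{i-1}\le p_i/3$, each binary $\chi$ in \eqref{eq:S} extends to a point of $\mathcal X$ with $y_i=s_{i-1}\chi_i$, $y_i'=(1-\chi_i)(p_i/3-s_{i-1})$, and $q_i=s_i^2$.

At any point of $\mathcal X$, the inequalities $y_i,y_i'\ge0$ bound $s_{i-1}\chi_i-y_i$ above by both $s_{i-1}\chi_i$ and $(1-\chi_i)(p_i/3-s_{i-1})$. Averaging these bounds with weights $1-\chi_i$ and $\chi_i$ gives $s_{i-1}\chi_i-y_i\le\chi_i(1-\chi_i)p_i/3$. Hence
\begin{equation}\label{eq:parabola}
q_N-s_N^2=\sum_i\bigl[p_i^2\chi_i(1-\chi_i)-2p_i(s_{i-1}\chi_i-y_i)\bigr]
\ge\frac13\sum_ip_i^2\chi_i(1-\chi_i).
\end{equation}

Rescale the variables affinely to $\zeta_1,\ldots,\zeta_{6N}\in[-1,1]$, and put $\zeta_0=1$. The $4N+1$ equations become $\sum_ic_{ji}\zeta_i=0$, which we normalize so that $\sum_i|c_{ji}|\le1$. Regard $G$ as the Gram matrix of vectors $\xi_0,\ldots,\xi_{6N}$ and one further vector $v_j$ for each equation. Write $\bar\xi_j=\sum_ic_{ji}\xi_i$. The rows of $V$ express that every $\xi_i$ and the vectors
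\begin{equation}\label{eq:four}
v_j,\qquad v_j-\xi_0,\qquad v_j+\bar\xi_j,\qquad v_j+\bar\xi_j-\xi_0
\end{equation}
have unit length. Let $\ell_0$ and $h_0$ be $s_N$ and $q_N$, written as linear forms in $\zeta_0,\ldots,\zeta_{6N}$ and evaluated at $\zeta_i=\langle\xi_0,\xi_i\rangle$.

For (i), take the point of $\mathcal X$ constructed above and unit vectors $\xi_i$ in a plane with $\langle\xi_0,\xi_i\rangle=\zeta_i$. Then $\bar\xi_j\perp\xi_0$ and $\|\bar\xi_j\|\le1$. Set $v_j=(\xi_0-\bar\xi_j)/2+n_j$, where $n_j$ is normal to the plane and $\|n_j\|^2=(3-\|\bar\xi_j\|^2)/4$. The vectors \eqref{eq:four} are $n_j\pm\xi_0/2\pm\bar\xi_j/2$, which have unit length.

For (ii), use the identity
\begin{equation}\label{eq:rectangle}
2\langle\xi_0,\bar\xi_j\rangle
=\|v_j+\bar\xi_j\|^2-\|v_j+\bar\xi_j-\xi_0\|^2-\|v_j\|^2+\|v_j-\xi_0\|^2.
\end{equation}
With Cauchy--Schwarz, it shows that $\zeta$ violates the constraints of $\mathcal X$ by $O^*(\epsilon)$. By Hoffman's bound, the distance to a nonempty rational polyhedron is at most the largest violation times a constant of polynomial bit length \cite[Thm.~10.5]{schrijver}. So $\zeta$ is within $O^*(\epsilon)$ of a point of $\mathcal X$. By \eqref{eq:parabola}, the $\chi$-part of this point is within $O^*(\epsilon)$ of a binary vector $\bar\chi$. The integer $\sum_i\alpha_i\bar\chi_i$ is $O^*(\epsilon)$, so it vanishes when $\epsilon$ is sufficiently small, and (ii) follows. For larger $\epsilon$, (ii) holds because $\ell_0(G)=O^*(1)$.
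\end{pf}

\subsection{Gram Chains}

The distance from the reference moments will let us impose one matrix constraint per stage, and the kinetic energy will tie consecutive stages together. We now put Lemma~\ref{lem:vectors} in this form.

A \emph{Gram chain} of length $T\ge3$ consists of matrices $V_0,\ldots,V_{T-1}\in\R^{k\times r}$, diagonal $0$--$1$ matrices $J_1,\ldots,J_{T-1}\in\mathbb S^r$ with $J_{T-1}=I_r$, and linear functionals $\ell,h$ on $\mathbb S^r$. A \emph{solution} is a sequence $\Gamma_0,\ldots,\Gamma_{T-1}\succeq0$ with
\begin{gather}
V_t\Gamma_tV_t^\top=I_k\quad(t\ge0),\qquad J_t(\Gamma_t-\Gamma_{t-1})J_t=0\quad(t\ge1),\label{eq:chain}\\
h(\Gamma_{T-1})=\ell(\Gamma_{T-1})^2.\label{eq:contact}
\end{gather}
An \emph{$\epsilon$-solution} is a positive semidefinite sequence satisfying these equations entrywise within $\epsilon$. Its \emph{output} is $\ell(\Gamma_{T-1})$. The chain \emph{encodes} $\cS$ if:
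\begin{itemize}
\item[(E1)] Whenever \eqref{eq:chain} holds within $\epsilon\le1$, all diagonal entries of all $\Gamma_t$ equal $1+O^*(\epsilon)$.
\item[(E2)] Each $\tau\in\cS$ is within $1$ of the output of a solution.
\item[(E3)] For sufficiently small $\epsilon$, the output of each $\epsilon$-solution is within $1$ of $\cS$.
\end{itemize}

\begin{lemma}[Short and Narrow Chains]\label{lem:chains}
In polynomial time one can construct a Gram chain encoding $\cS$ with either (a) any prescribed fixed length $T\ge3$, or (b) $k=1$ and $r=14$. The functionals are rational, and the entries of $V_t$ are rational or square roots of rationals.
\end{lemma}

\begin{pf}
(a) Put $k=k_0$ and $\bar V=(V',-I)$, so that $\bar VV=0$ and $\|\bar V\|_F\ge1$. For $G\in\mathbb S^k$ with leading $r_0\times r_0$ block $G^\circ$, and a large $\Lambda$, define
\[
\ell(G)=\ell_0(G^\circ),\qquad
h(G)=h_0(G^\circ)+\Lambda\tr(\bar VG\bar V^\top)-G_{11}/\Lambda.
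\]
We record two properties of these functionals.

First, suppose that $G\succeq0$ has diagonal entries within $1/\Lambda$ of one and $h(G)-\ell(G)^2\le1/\Lambda$. Then $\tr(\bar VG\bar V^\top)=O^*(1/\Lambda)$. In a Gram representation of $G$, this trace is the sum of squared distances between the last $k-r_0$ vectors and the combinations of the first $r_0$ prescribed by $V'$. Thus Lemma~\ref{lem:vectors}(ii) applies to $G^\circ$ with $\epsilon=O^*(\Lambda^{-1/2})$. For sufficiently large $\Lambda$ it gives $\dist(\ell(G),\cS)\le1$.

Second, for $\tau\in\cS$ take the matrix $G_\tau$ from Lemma~\ref{lem:vectors}(i). For $0\le\theta\le1$, the matrix $G(\theta)=(1-\theta)VG_\tau V^\top+\theta I_k$ has unit diagonal, and
\[
\ell(G(\theta))=\tau+O^*(\theta),\qquad
h(G(\theta))-\ell(G(\theta))^2=\Lambda\theta\|\bar V\|_F^2-1/\Lambda+O^*(\theta).
\]
Let $\theta_0=(\Lambda\|\bar V\|_F)^{-2}$. For sufficiently large $\Lambda$, the last error term is at most $\frac12\Lambda\theta\|\bar V\|_F^2$ in absolute value. By continuity, some $\theta\in[\theta_0/2,2\theta_0]$ then gives a matrix $G=G(\theta)$ with
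\begin{equation}\label{eq:interior}
G_{ii}=1,\qquad G\succeq\tfrac12\theta_0I_k,\qquad h(G)=\ell(G)^2,\qquad|\ell(G)-\tau|\le1.
\end{equation}

It remains to fix the diagonal of $G$, using three matrix constraints, without fixing its other entries. Fix $\Lambda$, take $\Lambda'\ge k\sqrt{2/\theta_0}$, and let $\Omega=\Lambda'\diag(1,\ldots,k)$. Set $r=2k$, $J_t=I_r$, and
\[
\tilde V_0=(0,I_k),\qquad\tilde V_1=(I_k,\Omega),\qquad\tilde V_t=(I_k,\Omega+I_k)\quad(t\ge2).
\]
Each $\tilde V_t$ has orthogonal rows, and we normalize them to obtain $V_t$. Then \eqref{eq:chain} says that all $\Gamma_t$ equal one matrix $\Gamma$ with $\tilde V_t(\Gamma-I_r)\tilde V_t^\top=0$. Using the equation for $t=0$ and subtracting the equation for $t=1$ from that for $t=2$, we see that this is equivalent to
\begin{equation}\label{eq:commutator}
\Gamma=\begin{pmatrix}G&S\\S^\top&I_k\end{pmatrix},\qquad S^\top=-S,\qquad G=I_k+\Omega S-S\Omega.
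\end{equation}
Let $\ell$ and $h$ act on the block $G$. The commutator $\Omega S-S\Omega$ has zero diagonal. Since \eqref{eq:commutator} follows from \eqref{eq:chain} by linear operations with $O^*(1)$ coefficients, (E1) holds. The first property above then gives (E3). For (E2), take $G$ from \eqref{eq:interior} and set $S_{ii}=0$ and $S_{ij}=G_{ij}/(\Lambda'(i-j))$ for $i\ne j$. Then \eqref{eq:commutator} holds, and $\Gamma\succeq0$ because $SS^\top\preceq(k/\Lambda')^2I_k\preceq G$.

(b) View $\Gamma_t$ as the Gram matrix of $14$ registers. One holds $\xi_0$ and one holds the current $v_j$. Six hold the vectors for the variables of an odd index in \eqref{eq:polytope}, and six hold those for an even index. A stage may overwrite one register, indicated by a zero in $J_t$. It then requires one combination of registers, given by the row $V_t$, to have unit length.

The first $14$ stages overwrite nothing and require each register in turn to have unit length. We then process the indices $i=1,\ldots,N$. For index $i$, we overwrite the six registers of its parity, each time requiring the new content to have unit length. For each equation of index $i$, including $\gamma_N=0$ when $i=N$, we overwrite the $v$-register and impose the four conditions \eqref{eq:four} in order. This is possible because the equation involves only the indices $i-1$ and $i$. The last stage overwrites nothing, and its registers contain all vectors on which $\ell=\ell_0$ and $h=h_0$ depend.

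Each diagonal entry is tied by at most $T$ equations to a stage at which it is set to one, so (E1) holds. The vectors of Lemma~\ref{lem:vectors}(i), with all registers initially equal to $\xi_0$, give (E2). In an $\epsilon$-solution, the inner product of two registers changes by at most $T\epsilon$ while neither is overwritten. Define each $\zeta_i$ at the stage at which $\xi_i$ is stored, and apply \eqref{eq:rectangle} at the last stage of each equation. This shows that $\zeta$ violates the constraints of $\mathcal X$ by $O^*(\epsilon)$. The rest of the proof of Lemma~\ref{lem:vectors}(ii) gives (E3).
\end{pf}

\subsection{Realization by Drift Budgets}

Fix a chain from Lemma~\ref{lem:chains}. We construct a convex cost under which nature must nearly exhaust both budgets. The second moments will then satisfy \eqref{eq:chain}, and the two budget equalities will give \eqref{eq:contact}.

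Write $\ell=\langle H_1,\cdot\rangle$ and $h=\langle H_2,\cdot\rangle$ with $H_1,H_2\in\mathbb S^r$. Choose $\lambda>0$ sufficiently large that
\[
C_{T-2}=\lambda I_r+2H_1+H_2\succ0,\qquad C_{T-1}=\lambda I_r-4H_1-3H_2\succ0.
\]
Put $C_t=0$ for $t<T-2$, and take Cholesky factors $C_t=W_t^\top W_t$. Let $\Theta_0=\col(I_r,0)\in\R^{2r\times r}$. Obtain $\Theta_t$ from $\Theta_{t-1}$ by exchanging rows $i$ and $r+i$ whenever $(J_t)_{ii}=0$, so that $\Theta_t^\top\Theta_t=I_r$ and $\Theta_{t-1}^\top\Theta_t=J_t$. Set $d=2k+4r+1$ and define, with matching blocks,
\begin{align*}
P_t&=\col\bigl(V_t,\ (-1)^tV_t,\ \Theta_t,\ \mathbf 1_{t=T-2}W_t,\ \mathbf 1_{t=T-1}W_t,\ 0_{1\times r}\bigr)\in\R^{d\times r},\\
\bar P_t&=(0,0,\Theta_t^\top,0,0,0)\in\R^{r\times d},\qquad U=(I_k,0,0,0,0,0)\in\R^{k\times d}.
\end{align*}
Let $\mathbf e$ be the last coordinate vector of $\R^d$. It is annihilated by $P_t^\top$, $\bar P_t$, and $U$. Moreover,
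\begin{equation}\label{eq:P}
\bar P_tP_t=I_r,\qquad UP_t=V_t,\qquad P_{t-1}^\top P_t=J_t,\qquad P_t^\top P_t=I_r+2V_t^\top V_t+C_t.
\end{equation}

For now we use the singular reference covariance $\hat\Sigma_0=U^\top U/4$. Let $\cE_0,\cL_0$ be the budget functionals with unit weights and reference moments $(0,\hat\Sigma_0)$. For $0\le\kappa\le1$, let $\cW_\kappa$ be the set of moment paths with $\cE_0\le\beta_E+\kappa$ and $\cL_0\le\beta_L+\kappa$, where
\[
\beta_E=r+\tfrac54k+2\sum_{t=1}^{T-1}(r+2k-\tr J_t)+3\lambda r+1,\qquad
\beta_L=T\bigl(r+\tfrac54k\bigr)+2\lambda r+1.
\]
With $\omega_t=\mathbf e^\top w_t$ and $\mathcal N_t=I_d-P_t\bar P_t-\mathbf 1_{t\ge T-2}\,\mathbf e\mathbf e^\top$, define the quadratic polynomials
\begin{align*}
\phi(w)&=\|w\|^2-\tfrac12\|Uw\|^2-\tfrac k4,\\
\rho&=\sum_t\|\mathcal N_tw_t\|^2+(\omega_{T-1}-\omega_{T-2}-1)^2,\\
f_L&=\sum_t\phi(w_t)-\vartheta\rho-\beta_L,\\
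f_E&=\phi(w_0)+\sum_{t=1}^{T-1}\sum_{s=t-1}^{t}\bigl(\|w_s\|^2-\|J_t\bar P_sw_s\|^2\bigr)-2\omega_{T-2}\omega_{T-1}-\beta_E.
\end{align*}
Here $\vartheta>0$ is fixed and sufficiently small that the quadratic part of $f_L$ is at least $\frac14\sum_t\|w_t\|^2$. Finally, for $u\in\R$ and $K\ge1$, put
\begin{equation}\label{eq:Phi}
\Phi_u=(u-\omega_{T-2})^2+K^3f_L+Kf_E.
\end{equation}

\begin{lemma}[Budget Realization]\label{lem:realize}
For sufficiently large $K$ and $\kappa=K^{-4}$:
\begin{itemize}
\item[(i)] If $\tau$ is the output of a solution of the chain, some path in $\cW_0$ has $\E\Phi_u=(u-\tau)^2$ for all $u$.
\item[(ii)] Every path in $\cW_\kappa$ has $\E\Phi_{\tau^\star/2}\le(\tau^\star/2+1)^2+\frac12$.
\end{itemize}
\end{lemma}

\begin{pf}
We begin with two computations. The squared Gelbrich distance from stage $t$ to the reference is $\E\|w_t\|^2+k/4-\tr\bigl((U\Sigma_tU^\top)^{1/2}\bigr)$. Completing the square gives
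\begin{equation}\label{eq:tangent}
\mathsf G^2\bigl((\mu_t,\Sigma_t),(0,\hat\Sigma_0)\bigr)=\E\phi(w_t)+\tfrac12\psi_t,\qquad
\psi_t=\|U\mu_t\|^2+\|(U\Sigma_tU^\top)^{1/2}-I_k\|_F^2.
\end{equation}
Next, for a number $\tau$, put $\bar\omega_{T-2}=\tau$, $\bar\omega_{T-1}=\tau+1$, and $\bar\omega_t=0$ for $t<T-2$. Suppose that for some $\Gamma\in\mathbb S^r$ with $\tr\Gamma=r$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\E\|w_t\|^2=r+2k+\langle C_t,\Gamma\rangle+\bar\omega_t^2,\qquad\E\|Uw_t\|^2=k,\\
\E\|J_t\bar P_sw_s\|^2=\tr J_t,\qquad\E\omega_t=\bar\omega_t,\qquad\E\rho=0.
\end{gathered}
\end{equation}
Since $T\ge3$, stage $T-2$ occurs twice in the double sum in $f_E$, and stage $T-1$ occurs once. Using $2C_{T-2}+C_{T-1}=3\lambda I_r-H_2$ and $C_{T-2}+C_{T-1}=2(\lambda I_r-H_1-H_2)$, we obtain
\begin{equation}\label{eq:readout}
\E f_E=\tau^2-h(\Gamma),\qquad \E f_L=2\bigl(\tau^2-h(\Gamma)\bigr)+2\bigl(\tau-\ell(\Gamma)\bigr).
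\end{equation}
If the hypotheses hold up to $O^*(\epsilon)$ and $\tau=O^*(1)$, then \eqref{eq:readout} holds up to $O^*(\epsilon)$.

(i) Take $\mu_t=\bar\omega_t\mathbf e$ and $\Sigma_t=P_t\Gamma_tP_t^\top$. By (E1), \eqref{eq:chain}, and \eqref{eq:P}, we have $\psi_t=0$, and \eqref{eq:moments} holds with $\Gamma=\Gamma_{T-1}=\Gamma_{T-2}$. Thus \eqref{eq:contact} and \eqref{eq:readout} give $\E f_E=\E f_L=0$. This yields the value of $\E\Phi_u$, and \eqref{eq:tangent} gives $\cL_0=\beta_L$.

Two matrices of equal size whose rows have the same Gram matrix differ by an orthogonal right factor. By \eqref{eq:chain}, we can therefore choose square factors $\Gamma_t=Y_tY_t^\top$ successively with $J_tY_t=J_tY_{t-1}$. Then \eqref{eq:procrustes} and \eqref{eq:P} give
\[
\mathsf B^2(\Sigma_t,\Sigma_{t-1})\le\|P_tY_t-P_{t-1}Y_{t-1}\|_F^2=\tr\Sigma_t+\tr\Sigma_{t-1}-2\tr J_t.
\]
Adding the mean terms and the term for $t=0$ shows $\cE_0\le\E f_E+\beta_E=\beta_E$.

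(ii) Fix a path in $\cW_\kappa$. Its moments are $O^*(1)$, uniformly in $K$. Using \eqref{eq:procrustes}, choose square factors of the $\Sigma_t$ successively so that consecutive factors attain the Bures distance. Prepending $\mu_t$ as a first column gives $X_t\in\R^{d\times(d+1)}$ with
\[
X_tX_t^\top=\E[w_tw_t^\top],\qquad
\|X_t-X_{t-1}\|_F^2=\mathsf G^2\bigl((\mu_t,\Sigma_t),(\mu_{t-1},\Sigma_{t-1})\bigr)\quad(t\ge1).
\]
Set $Y_t=\bar P_tX_t$, $\Gamma_t=Y_tY_t^\top$, and $\tau=\E\omega_{T-2}$. Both of the following quantities are $O^*(1)$ and are sums of nonnegative terms:
\begin{align*}
\Delta_L&=(\beta_L+\kappa-\cL_0)+\tfrac12\sum_t\psi_t+\vartheta\,\E\rho,\\
\Delta_E&=(\beta_E+\kappa-\cE_0)+\sum_{t\ge1}\|J_t(Y_t-Y_{t-1})\|_F^2.
\end{align*}
Independence gives
\[
\E\rho=\sum_t\|\mathcal N_tX_t\|_F^2+(\E\omega_{T-1}-\tau-1)^2+\Var\omega_{T-2}+\Var\omega_{T-1}.
\]
Each term on the right is $O^*(\Delta_L)$. By the definition of $\mathcal N_t$,
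\begin{equation}\label{eq:X}
X_t=P_tY_t+(\bar\omega_t\mathbf e,0,\ldots,0)+O^*(\sqrt{\Delta_L}).
\end{equation}
Since $P_{t-1}^\top P_t=J_t$, it follows that
\[
2\langle X_{t-1},X_t\rangle=\|J_tY_{t-1}\|_F^2+\|J_tY_t\|_F^2-\|J_t(Y_t-Y_{t-1})\|_F^2
+2\bar\omega_{t-1}\bar\omega_t+O^*(\sqrt{\Delta_L}).
\]
Substituting this into $\cE_0$, and \eqref{eq:tangent} into both budgets, yields
\begin{equation}\label{eq:defects}
\E f_L=\kappa-\Delta_L,\qquad \E f_E=\kappa-\Delta_E+O^*(\sqrt{\Delta_L}).
\end{equation}
For any $C>0$ we have $CK\sqrt{\Delta_L}\le\frac12K^3\Delta_L+C^2/(2K)$. With $u=\tau^\star/2$, this gives
\begin{equation}\label{eq:penalty}
\E\Phi_u\le(u-\tau)^2+\Var\omega_{T-2}-\tfrac12K^3\Delta_L-K\Delta_E+O^*(1/K).
\end{equation}

If $\E\Phi_u\le0$, we are done. Otherwise \eqref{eq:penalty} forces $\Delta_L,\Delta_E=O^*(\epsilon^2)$, where $\epsilon=K^{-1/2}$. By \eqref{eq:X} and the bound on $\psi_t$,
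\[
V_t\Gamma_tV_t^\top=UX_tX_t^\top U^\top+O^*(\epsilon)=I_k+O^*(\epsilon).
\]
The bound on $\Delta_E$ gives $J_t(\Gamma_t-\Gamma_{t-1})J_t=O^*(\epsilon)$. Thus \eqref{eq:chain} holds up to $O^*(\epsilon)$. By (E1), \eqref{eq:P}, and \eqref{eq:X}, so do $\tr\Gamma=r$, \eqref{eq:moments}, and hence \eqref{eq:readout}, with $\Gamma=\Gamma_{T-1}$. The left sides of \eqref{eq:readout} are $O^*(\epsilon)$ by \eqref{eq:defects}. Therefore
\[
\ell(\Gamma)=\tau+O^*(\epsilon),\qquad h(\Gamma)=\tau^2+O^*(\epsilon),
\]
and $(\Gamma_t)$ is an $O^*(\epsilon)$-solution. For sufficiently large $K$, (E3) gives $-1\le\ell(\Gamma)\le\tau^\star+1$. Now \eqref{eq:penalty} implies $\E\Phi_u\le(\tau^\star/2+1)^2+O^*(K^{-1/2})$, which proves (ii).
\end{pf}

\subsection{Controller Synthesis}

\begin{theorem}[Hardness of DRO]\label{thm:hard}
Consider instances with convex costs, $D_t=0$, $m=1$, unit weights, $\hat\mu=0$, and diagonal $\hat\Sigma\succ0$. Let $\Pi$ be $\Pi^w_{\mathrm{aff}}$ or $\Pi_{\mathrm c}$, and put $\fJ^\star=\inf_{\pi\in\Pi}\fJ(\pi)$. Each of the following tasks is NP-hard:
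\begin{itemize}
\item[(i)] computing $\fJ^\star$ within additive error $1$;
\item[(ii)] computing the first action of some $\pi\in\Pi$ with $\fJ(\pi)\le\fJ^\star+1$;
\item[(iii)] computing the worst-case cost of the zero policy within additive error $1$.
\end{itemize}
This holds for every fixed horizon $T\ge3$ with $n,d$ part of the input. It also holds for the fixed dimensions $d=59$ and $n=120$ with $T$ part of the input.
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, no algorithm therefore solves two-budget DRO to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. In particular, no exact SDP reformulation can be both constructed and solved to unit accuracy in polynomial time.

\begin{pf}
Take either chain from Lemma~\ref{lem:chains}, and take $K,\kappa$ from Lemma~\ref{lem:realize}. We first make the reference covariance nonsingular. Let $\hat\Sigma=\hat\Sigma_0+\nu^2(I_d-U^\top U)$, so that $\mathsf B(\hat\Sigma,\hat\Sigma_0)\le\nu\sqrt d$. By the triangle inequality, $\sqrt\cE$ and $\sqrt\cL$ differ from $\sqrt{\cE_0}$ and $\sqrt{\cL_0}$ by at most $\nu Td$. Choose rational radii such that $\delta_\cE-\sqrt{\beta_E}$ and $\delta_\cL-\sqrt{\beta_L}$ lie in $[\nu Td,2\nu Td]$. For sufficiently small $\nu>0$,
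\begin{equation}\label{eq:sandwich}
\cW_0\subseteq\cW_{\mathrm{drift}}\subseteq\cW_\kappa.
\end{equation}

Let $x_0=\col(1,0,0,0)$ and $x_t=\col(1,u_0,w_{t-2},w_{t-1})$ for $t\ge1$, with $w_{-1}=0$. These are linear dynamics with $n=2d+2$, $\Xi_t=\col(0,I_d)$, and $B_t=0$ for $t\ge1$. For $k=1$ and $r=14$, we get $d=59$ and $n=120$. Put $R_t=\frac12$ and $D_t=0$.

The polynomial $\Phi_{u_0}-\frac12u_0^2$ is a sum of quadratic polynomials, one in each $w_t$ with $t<T-2$ and one in $(u_0,w_{T-2},w_{T-1})$. We have $(u-\omega)^2-\frac12u^2\ge\frac14u^2-3\omega^2$. By the choice of $\vartheta$, if $K$ is sufficiently large, the quadratic part of each summand has matrix at least $\frac14I$. Adding a sufficiently large integer turns each summand into a quadratic form in $1$ and its variables, with matrix at least $\frac18I$. Let $c$ be the sum of these integers.

The coefficients involving $u_0$ are rational. The others are polynomials of degree at most two in square roots of rationals, so polynomially many of their bits can be computed in polynomial time. Round them finely enough that the forms remain positive definite and their total expectation changes by at most $\frac14$ on $\cW_\kappa$. Use the form for $w_t$ as $Q_{t+1}$ and the last form as $Q_T$, padded with zeros, and let the other $Q_t$ vanish. The costs are convex, and for every causal policy and admissible law,
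\[
\Bigl|J(\pi;\mathbb P)-c-\E\Phi_{u_0}-\tfrac12\sum_{t\ge1}\E u_t^2\Bigr|\le\tfrac14.
\]

Apply Lemma~\ref{lem:realize}(ii) and \eqref{eq:sandwich} to the open-loop policy $\pi^\circ=(\tau^\star/2,0,\ldots,0)$. This gives
\begin{equation}\label{eq:upper}
\fJ^\star\le\fJ(\pi^\circ)\le c+(\tau^\star/2+1)^2+\tfrac34.
\end{equation}
Conversely, apply (E2) and Lemma~\ref{lem:realize}(i) to $0$ and $\tau^\star$. The farther of these two points from $u_0$ is at distance $\tau^\star/2+|u_0-\tau^\star/2|$. Hence every causal policy satisfies
\begin{equation}\label{eq:lower}
\fJ(\pi)\ge c+\bigl(\tau^\star/2+|u_0-\tau^\star/2|-1\bigr)_+^2-\tfrac14.
\end{equation}
If $\tau^\star=0$, then $\pi^\circ$ is the zero policy and its worst-case cost is at most $c+2$. Otherwise $\tau^\star\ge16$, and every policy has worst-case cost at least $c+48$. This proves (i) and (iii).

If $\fJ(\pi)\le\fJ^\star+1$, then by \eqref{eq:upper} the square in \eqref{eq:lower} is at most $(\tau^\star/2+1)^2+2\le(\tau^\star/2+2)^2$. Thus $|2u_0-\tau^\star|\le6$. Rounding $2u_0$ to the nearest multiple of $16$ recovers $\tau^\star$, which proves (ii).
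\end{pf}

\begin{remark}[Tractable Neighbors]
With the kinetic-energy budget alone, affine DRO is an SDP \cite[Rem.~1]{drift}. With both budgets, evaluating an affine policy is a convex problem if the means are prescribed. If the covariances are prescribed, it is a quadratic program with two ellipsoidal constraints, solvable to $\epsilon$-feasibility and $\epsilon$-optimality in time polynomial in the input length and $\log(1/\epsilon)$ \cite[Thm.~1.3]{bienstock}. For $d=1$ and $\eta=0$ it is again such a program, now in the means and standard deviations. Their signs can be left free, because taking absolute values of the standard deviations preserves the objective and increases neither budget.
\end{remark}

\begin{remark}[Wasserstein Budgets]
Theorem~\ref{thm:hard} remains true if the reference law is Gaussian and $\mathsf G$ is replaced by the $2$-Wasserstein distance between laws. That distance is at least $\mathsf G$, with equality for Gaussian pairs \cite{gelbrich}. The admissible moment paths, and hence \eqref{eq:upper} and \eqref{eq:lower}, are therefore unchanged.
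\end{remark}

\section{Worst-Case Regret of Noncentered Policies}

An affine policy is \emph{centered} if its correction to nominal LQR is linear in the deviations $w_s-\hat\mu$, with no constant term. For such policies, \cite[Thm.~3]{drift} obtains worst-case laws from the SDP that evaluates worst-case regret. A constant term changes the complexity of this evaluation.

\begin{theorem}[Hardness of Regret Evaluation]\label{thm:regret}
Given an instance and an affine policy $\pi$, it is NP-hard to compute $\mathfrak R(\pi)$ within additive error $1$. This holds for convex costs, $T=4$, and $\eta=0$, with the dimensions and the weight $a_3$ part of the input and all other weights $a_t,b_t$ equal to one.
\end{theorem}

\begin{pf}
In the three-stage instance of Theorem~\ref{thm:hard}, the cost of the zero policy is $v^\top Rv$, where $v=\col(1,w_0,w_1,w_2)$ and $R\succ0$ is rational. Consider four stages with $x_{t+1}=w_t$, $Q_t=0$, $D_t=0$, and $R_t=R$. The comparator has cost zero. Hence the affine policy $u_0=u_1=u_2=0$, $u_3=v$ has regret $\E[v^\top Rv]$.

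Keep $\hat\mu$, $\hat\Sigma$, and $\delta_\cL$, set $a_3=\nu^2$, and increase $\delta_\cE$ by $\nu\delta_\cL$. Appending the reference moments to a feasible three-stage path adds nothing to $\cL$ and at most $\nu^2\delta_\cL^2$ to $\cE$, so the result is feasible. Conversely, deleting the last stage increases neither budget. For sufficiently small $\nu$, the set of first three stages of feasible paths therefore lies between $\cW_0$ and $\cW_\kappa$. This is the only property of the moment set used in the proof of Theorem~\ref{thm:hard}(iii).
\end{pf}

\section{Gap of the SDP Relaxation}

We return to arbitrary weights and $\eta\ge0$. Let $z=\col(\mu_t-\hat\mu)_t$ and $\boldsymbol\Sigma=(\Sigma_t)_t$. As in \cite{drift}, the budgets separate as
\[
\cE=z^\top Q_Ez+e(\boldsymbol\Sigma),\qquad\cL=z^\top Q_Lz+l(\boldsymbol\Sigma),
\]
where $Q_E,Q_L\succ0$ and $e,l$ collect the Bures terms. Under an affine policy and convex costs, $L$ is a quadratic form in $\col(1,w_0-\hat\mu,\ldots,w_{T-1}-\hat\mu)$ with matrix $\mathcal C\succeq0$. If $\mathcal C_t$ is its diagonal block for stage $t$, then
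\[
J(\pi;\mathbb P)=\col(1,z)^\top\mathcal C\col(1,z)+\sum_t\langle\mathcal C_t,\Sigma_t\rangle.
\]
Lifting $zz^\top$ gives the DRO analogue of the relaxation in \cite{drift}:
\begin{equation}\label{eq:relax}
\begin{aligned}
\overline\fJ(\pi)=\max_{Y,\,\Sigma_t\succeq0}\quad&\langle\mathcal C,Y\rangle+\sum_t\langle\mathcal C_t,\Sigma_t\rangle\\
\text{s.t.}\quad&Y=\begin{pmatrix}1&z^\top\\z&Z\end{pmatrix}\succeq0,\\
&\langle Q_E,Z\rangle+e(\boldsymbol\Sigma)\le\delta_\cE^2,\quad
\langle Q_L,Z\rangle+l(\boldsymbol\Sigma)\le\delta_\cL^2.
\end{aligned}
\end{equation}

\begin{theorem}[Sharp Relaxation Gap]\label{thm:gap}
For convex costs, every affine policy satisfies
\[
\fJ(\pi)\le\overline\fJ(\pi)\le\tfrac98\,\fJ(\pi).
\]
In particular, a minimizer of $\overline\fJ$ has worst-case cost at most $9/8$ times the affine DRO value. The constant is sharp: the ratio of $\inf\overline\fJ$ to $\inf\fJ$, both over $\Pi^w_{\mathrm{aff}}$, approaches $9/8$ on instances with $T=2$ and $d=m=1$.
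\end{theorem}

\begin{pf}
The first inequality follows by taking $Z=zz^\top$. For the second, fix an optimal $\boldsymbol\Sigma$ in \eqref{eq:relax}. The remaining SDP in $Y$ has a compact feasible set and three linear constraints. It therefore has an optimizer whose rank $\varrho$ satisfies $\varrho(\varrho+1)/2\le3$ \cite{pataki}. Thus the range of $Z$ has dimension at most two, and it contains $z$.

Choose a basis $f_1,f_2$ of this range that is orthogonal for both $Q_E$ and $Q_L$, padded with zero vectors if needed. After rescaling it, we can write
\[
Y=FGF^\top,\qquad F=\begin{pmatrix}1&0&0\\0&f_1&f_2\end{pmatrix},
\]
where $G\in\mathbb S^3$ is positive semidefinite with unit diagonal. For $Q\in\{Q_E,Q_L\}$ and $z'=\pm f_1\pm f_2$, orthogonality gives $z'^\top Qz'=\langle Q,Z\rangle$. Each such $z'$ is therefore feasible together with $\boldsymbol\Sigma$.

Let $s_1,\ldots,s_4$ be the vectors in $\{\pm1\}^3$ with first entry one. Direct expansion gives
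\[
G=\sum_j\lambda_js_js_j^\top,\qquad\lambda_j=\frac{s_j^\top Gs_j-1}{8}\ge-\frac18,\qquad\sum_j\lambda_j=1.
\]
The sum of any two coefficients has the form $(1\pm G_{ab})/2\ge0$, so at most one is negative. Let $\lambda_1$ be the smallest. Then $G+\frac18s_1s_1^\top\succeq G$ is a nonnegative combination of the $s_js_j^\top$ with total weight $9/8$. Since $\mathcal C\succeq0$,
\[
\langle\mathcal C,Y\rangle\le\tfrac98\max_j\,(Fs_j)^\top\mathcal C(Fs_j).
\]
Each $Fs_j$ equals $\col(1,z')$ for a feasible $z'$, and the covariance term is nonnegative. This proves the upper bound.

For sharpness, let $\epsilon\downarrow0$ and take
\[
\hat\mu=0,\quad\hat\Sigma=\epsilon^2,\quad a_0=a_1=\epsilon^2,\quad b_0=1,\quad b_1=\epsilon^4,\quad\eta=0,\quad\delta_\cE=\delta_\cL=1.
\]
Let an uncontrolled state store $1$, $w_0$, and $w_1$. With $y_0=w_0$ and $y_1=\epsilon w_1$, set
\[
L=u_0^2+u_1^2+(y_0-y_1)^2+(y_0-1)^2+(y_1-1)^2.
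\]
The budget on $\cL$ gives $(\E y_0^2)^{1/2}\le1+\epsilon$. The budget on $\cE$ then gives $(\E y_1^2)^{1/2}\le1+\epsilon(1+\epsilon)$. By independence, the zero policy has expected cost
\[
4+2\E y_0^2+2\E y_1^2-2(1+\E y_0)(1+\E y_1)\le8+O(\epsilon).
\]
In \eqref{eq:relax}, take $\Sigma_t=\hat\Sigma$ and let $Y$ be the Gram matrix of $\xi_0,\varsigma\xi_1,\varsigma\xi_2/\epsilon$. Here $\varsigma=1/(1+2\epsilon)$, and the $\xi_i$ are unit vectors at mutual angles $2\pi/3$. The two budget expenditures are $\varsigma^2(1+\epsilon+2\epsilon^2)\le1$ and $\varsigma^2(1+\epsilon^2)\le1$. Each of the last three squares in $L$ contributes $3-O(\epsilon)$, and the control terms are nonnegative. Hence $\overline\fJ(\pi)\ge9-O(\epsilon)$ for every affine policy.
\end{pf}

\section{Conclusion}

Under two drift budgets, affine regret minimization is an SDP, whereas minimizing worst-case cost to unit accuracy is weakly NP-hard. For convex costs, the natural relaxation of the cost problem loses a factor of at most $9/8$, and this bound is sharp. Our reductions use exponentially large cost coefficients and an ill-conditioned reference covariance. They leave open the complexity for $T=2$ and the smallest disturbance dimension at which hardness begins.

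\end{document}
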